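\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mmid}{;\,}
\newcommand{\st}{\ \ \mbox{subject to}\ \ }
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rec}{rec}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Absolute value descriptions of polyhedral sets: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Hlad\'{\i}k and Hartman that a union of $m$ convex polyhedra can be described by absolute value inequalities with $\lceil\log_2 m\rceil$ additional variables. We prove it in a few lines by induction: one new variable joins any two absolute value systems, and the two systems can share all their other variables. The argument needs no encoding of the polyhedra by sign vectors and treats all $m$ alike. Further, we show that the bound is tight. We also give short proofs of their two other theorems, on descriptions without additional variables and on KKT points.
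\end{abstract}

\section{Introduction}

Optimization problems with absolute values in the constraints were studied by Mangasarian~\cite{Man2007}. Hlad\'{\i}k and Hartman~\cite{HH} developed the geometry of the linear case; see~\cite{Hla2025} for a continuation. Their main result~\cite[Thm.~2]{HH} is that such constraints describe every finite union of convex polyhedra, using logarithmically many additional variables. Our goal is a simpler proof of this result. The original proof is the only one we know of; numbering and comparisons refer to the arXiv version of~\cite{HH}.

\paragraph{Notation}
We write $e$ for an all-ones vector of the appropriate length. A real number $t$ has the positive part $t^+=\frac12(|t|+t)$ and the negative part $t^-=\frac12(|t|-t)$. On vectors, these operations, minima and inequalities act entrywise. Convex polyhedra are closed, and they may be empty or unbounded.

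\paragraph{Absolute value systems}
An \emph{absolute value system} is a finite system
\begin{align}\label{avs}
Ax-D|x|\leq b,\qquad\mbox{where } D\geq0.
\end{align}
We abbreviate a system of this kind in the variables $(x,z)\in\R^n\times\R^k$ as $F(x,z)\leq0$. It \emph{describes $M\subseteq\R^n$ with $k$ additional variables} if
\begin{align*}
M=\{x\in\R^n\mmid F(x,z)\leq0\mbox{ for some }z\in\R^k\}.
\end{align*}

\paragraph{Roadmap}
Section~\ref{ssMotiv} recalls the earlier proof and the origin of the ideas we use. Section~\ref{sMain} contains the whole proof of the main theorem. Sections~\ref{sOrth} and~\ref{sQp} are independent of it and treat the other two theorems of~\cite{HH}.

\subsection{Motivation}\label{ssMotiv}

\paragraph{The original proof}
For $m=2^k$, Hlad\'{\i}k and Hartman label the polyhedra by the vectors of $\{\pm1\}^k$ and relax the inequalities of each polyhedron by a sum of $k$ terms depending on its label. For one inclusion, they test all the blocks of inequalities at a large multiple of a label. For the other, they recover a label from the signs of the additional variables. Other values of $m$ call for a modified system, which they display for $m=3$.

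\paragraph{Disjunctive constraints}
Expressing a choice between two alternatives by a complementary pair of variables is a classical device; cf.\ Ibaraki~\cite{Iba1971}. In absolute value form, it is applied to two particular polyhedra in~\cite[Ex.~1]{HH}. Logarithmic formulations of disjunctions are also familiar from integer programming~\cite{Vie2015}.

What we add is the observation that the device applies to two systems that already have additional variables, and that these variables can be shared. The general theorem thus reduces to a statement about one real number. The labels, the two separate inclusions and the distinction between values of $m$ all drop out.

\section{Unions of convex polyhedra}\label{sMain}

\begin{theorem}[{\cite[Thm.~2]{HH}}]\label{thmMain}
Every set $M=\bigcup_{i=1}^m\{x\in\R^n\mmid A^ix\leq b^i\}$, $m\geq1$, is described by an absolute value system with $\lceil\log_2m\rceil$ additional variables.
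\end{theorem}

\begin{proof}
We show by induction on $k$ that $k$ variables suffice whenever $m\leq2^k$. A single polyhedron is described by its own inequalities, which covers $k=0$. If $m\geq2$, split the polyhedra into two nonempty groups of at most $2^{k-1}$ each. By induction, their unions are described by systems $F(x,z)\leq0$ and $G(x,z)\leq0$ with $z\in\R^{k-1}$. Using the same $z$ in both and one new variable $t$, form
\begin{align}\label{join}
F(x,z)\leq t^+e,\qquad G(x,z)\leq t^-e.
\end{align}
This is an absolute value system because $t^\pm=\frac12(|t|\pm t)$. The values of $(t^+,t^-)$ are exactly the pairs $(0,r)$ and $(r,0)$ with $r\geq0$. Hence \eqref{join} holds for some $t$ if and only if $F(x,z)\leq0$ or $G(x,z)\leq0$, and this holds for some $z$ if and only if $x\in M$.
\end{proof}

The step \eqref{join} creates no new inequalities. So the final system has as many inequalities as the systems $A^ix\leq b^i$ together, and only the additional variables occur in absolute value.

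\begin{example}
For $m=3$, the recursion gives
\begin{align*}
A^1x\leq b^1+t^+e,\quad
A^2x\leq b^2+(t^-+z^+)e,\quad
A^3x\leq b^3+(t^-+z^-)e.
\end{align*}
With $t=-2z_1$ and $z=-2z_2$, this is the system displayed in~\cite{HH}. For $m=2^k$ we likewise recover their system up to scaling. Thus the shorter argument yields an equally economical formulation.
\end{example}

The bound is written as $\log(m)$ in~\cite{HH}. It has to be read as $\lceil\log_2m\rceil$, as we show by a counting argument known from mixed-integer formulations; cf.~\cite{LVZ}.

\begin{proposition}
If $\{1,\dots,m\}\subseteq\R$ is described with $k$ additional variables, then $m\leq2^k$.
\end{proposition}

\begin{proof}
Every solution $(x,z)$ has $x>0$, so the solutions are covered by $2^k$ orthants. In one orthant the system is linear. The solutions lying there thus project onto a convex subset of $\{1,\dots,m\}$, which has at most one point.
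\end{proof}

\section{Descriptions without additional variables}\label{sOrth}

For $s\in\{\pm1\}^n$, denote $O_s\coloneqq\{x\mmid\diag(s)x\geq0\}$ and $M_s\coloneqq M\cap O_s$. In this section, we assume that every $M_s$ is a convex polyhedron. The function
\begin{align*}
\rho_s(x)\coloneqq e^T|x|-s^Tx
\end{align*}
is nonnegative, linear on each orthant, and zero exactly on~$O_s$. The inequalities \eqref{pen} below come from~\cite{HH}, where they are verified on vertices and unbounded edges. We use a Lagrange multiplier instead. The proof is of similar length, and it leads to an exact characterization.

\begin{theorem}[{\cite[Thm.~1]{HH}}]\label{thmOrth}
If the boundary of $M$ contains no half-line orthogonal to a coordinate axis, then $M$ is described without additional variables.
\end{theorem}

\begin{proof}
Within $O_s$, the set $M_s$ is given by finitely many affine inequalities $f(x)\leq0$. For each of them, we find $\alpha\geq0$ such that
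\begin{align}\label{pen}
f(x)\leq\alpha\rho_s(x)
\end{align}
holds on~$M$. Taken over all $s$ and $f$, these inequalities describe $M$, since any point of $O_s\setminus M$ violates one of them. It is enough to find $\alpha$ for each nonempty $M_r$, $r\in\{\pm1\}^n$, and take the largest.

Let $\mu\geq0$ be the minimum of $\rho_s$ on $M_r$, and let $Q$ be the polyhedron of minimizers. We claim that $f\leq\gamma\mu$ on $Q$ for some $\gamma\geq0$. If $\mu=0$, this follows from $Q\subseteq M_s$. Let $\mu>0$. For $x\in Q$ and $0<\theta<1$, we have $\theta x\in O_r$ and $\rho_s(\theta x)<\mu$, so $\theta x\notin M$. Thus $Q$ lies in the boundary of~$M$. Moreover, $r_i\neq s_i$ for some $i$, and $2|x_i|\leq\mu$ on~$Q$. Any half-line in $Q$ would therefore be orthogonal to the $i$th axis. Hence $Q$ is bounded, and the claim follows.

The linear program $\max\{f(x)\mmid x\in M_r,\ \rho_s(x)\leq\mu\}$ has the feasible set $Q$, so its value is at most $\gamma\mu$. By LP duality~\cite{Sch}, its last constraint has a multiplier $\lambda\geq0$ such that
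\[
f(x)\leq\gamma\mu+\lambda(\rho_s(x)-\mu)\leq\max(\gamma,\lambda)\,\rho_s(x)
\quad\mbox{for all }x\in M_r.\qedhere
\]
\end{proof}

Let $\rec P$ be the recession cone of a nonempty convex polyhedron~$P$. Recall that an affine function is bounded above on $P$ if and only if it increases along no direction from $\rec P$; see~\cite{Sch}.

\begin{proposition}\label{propIff}
The set $M$ is described without additional variables if and only if $(\rec M_r)\cap O_s\subseteq\rec M_s$ whenever $M_r$ and $M_s$ are nonempty.
\end{proposition}

\begin{proof}
``If.''
The boundary assumption was used above only to bound $f$ from above on~$Q$. An empty $M_s$ can be given by the constant $f=1$, which is bounded. Otherwise, any $y\in\rec Q$ lies in $\rec M_r$ and satisfies $\rho_s(y)=0$. Hence $y\in\rec M_s$, and $f$ does not increase along~$y$.

``Only if.''
If \eqref{avs} describes $M$, then $\rec M_s=\{y\mmid Ay\leq D|y|\}\cap O_s$ for every nonempty~$M_s$, which gives the inclusion.
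\end{proof}

\section{Quadratic programming reformulation}\label{sQp}

For $\alpha>0$, Hlad\'{\i}k and Hartman associate with the maximization of $c^Tx$ over \eqref{avs} the program
\begin{align}\label{qp}
\begin{split}
&\max\ c^T(x^1-x^2)-\alpha(x^1)^Tx^2\\
&\st A(x^1-x^2)-D(x^1+x^2)\leq b,\ \ x^1,x^2\geq0.
\end{split}
\end{align}
Writing complementary pairs as positive and negative parts reduces their analysis of its KKT points to the identity \eqref{id}. The point constructed in the ``only if'' part is theirs.

\begin{theorem}[{\cite[Thm.~3]{HH}}]
The vector $x=x^1-x^2$ satisfies \eqref{avs} for every $b$ and every KKT point of \eqref{qp} if and only if there is no $w\geq0$ for which $g\coloneqq D^Tw-|c-A^Tw|$ is nonnegative and nonzero.
\end{theorem}

\begin{proof}
For $w\geq0$, put $p\coloneqq(A+D)^Tw-c$ and $q\coloneqq c-(A-D)^Tw$. Then $p+q\geq0$ and $\min(p,q)=g$. A feasible point is a KKT point if and only if, for some $w\geq0$ vanishing on the inactive rows,
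\begin{align*}
u\coloneqq\alpha x^2-q\geq0,\quad v\coloneqq\alpha x^1-p\geq0,\quad u^Tx^1=v^Tx^2=0.
\end{align*}

``If.''
At a KKT point, write $(\alpha x^1,u)=(\sigma^+,\sigma^-)$ and $(\alpha x^2,v)=(\tau^+,\tau^-)$. Then $p=\sigma^+-\tau^-$, $q=\tau^+-\sigma^-$ and $\sigma+\tau=p+q\geq0$. If $\sigma_i\geq\tau_i$, then $\sigma_i\geq|\tau_i|$, whence $p_i\geq q_i=\tau_i^+$. The other case is symmetric, so
\begin{align}\label{id}
g=\min(\sigma^+,\tau^+)=\alpha\min(x^1,x^2).
\end{align}
Thus $g\geq0$, and the assumption forces $g=0$. Therefore $|x|=x^1+x^2$, and $x$ satisfies~\eqref{avs}.

``Only if.''
Let $w\geq0$ give a nonzero $g\geq0$. Put $x^1\coloneqq p/\alpha\geq0$ and $x^2\coloneqq q/\alpha\geq0$, and choose $b$ to make all rows active. This is a KKT point with $u=v=0$, and $Ax-D|x|-b=\frac2\alpha Dg$. The last vector has a positive entry because $w^TDg\geq g^Tg>0$.
\end{proof}

\section{Conclusion}

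In this note, we derived the description of a union of $m$ convex polyhedra from the single rule \eqref{join}, and we showed that its $\lceil\log_2m\rceil$ additional variables are necessary in the worst case. We also characterized the sets that need none.

Two questions are left unanswered here:
\begin{itemize}
\item \emph{The least number of additional variables for a given set.}

Proposition~\ref{propIff} decides only whether this number is zero.
\item \emph{The worst case among polyhedral sets that are convex in each orthant.}

Theorem~\ref{thmMain} gives the upper bound $n$, but our lower bound uses a set outside this class.
\end{itemize}

\end{document}
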